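\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\hatf}{hat}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Neural and spectral operator surrogates:\\
a short proof and the sharp worst-case rate}
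\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Herrmann, Schwab and Zech proved that a holomorphic map between separable
Hilbert spaces, with input regularity $s>1$ and output regularity $t>0$, has
ReLU network surrogates of size $O(N)$ and worst-case error
$O(N^{-\min\{s-1,t\}+\delta})$. We give a short, self-contained proof. It rests
on Cauchy's estimate in one complex variable and needs no summability theory
for polynomial chaos coefficients. Under the same hypotheses, and in fact for
all $s>1/2$, it yields the exponent $\min\{s-1/2,t\}$, which is optimal. The
mean-square theorem of the same authors becomes a corollary. A variant of the
argument gives the same exponent for sparse-grid interpolation.
\end{abstract}

\section{Introduction}

An operator surrogate replaces a map between function spaces, such as the
coefficient-to-solution map of a partial differential equation, by a map with
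finitely many parameters. A common design encodes the input as a coefficient
sequence, applies a neural network (NN) or a polynomial, and decodes the result.
For holomorphic operators the error of such surrogates decays algebraically in
the number of parameters, although the input space has infinite dimension. This
paper gives an elementary proof of that fact.

\subsection{Existing results}

The theorem in question is due to Herrmann, Schwab and Zech \cite{HSZ}. With
frames as encoders and decoders, they obtain the worst-case rate $\min\{s-1,t\}$
for ReLU networks and for sparse-grid interpolation. When the input frame is a
Riesz basis, they also obtain the mean-square rate $\min\{s-\frac12,t\}$ for
networks. All rates are understood up to an arbitrarily small loss.

Their proof follows the approach of \cite{CDS,SZ}. It first upgrades the
holomorphy of the operator to stronger output norms. It then invokes a theorem
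from \cite{Zech} on the $\ell^p$-summability of tensorized Legendre coefficients
and on the structure of the associated index sets. Next it distributes a budget
of output coordinates among these coefficients. Finally it invokes the ReLU
emulation of Legendre polynomials from \cite{OSZ}. The later treatments
\cite{RWZ,HWZ} rely on the same summability theorem; see also the survey
\cite{SWZ}. Hoang, Wang and Zech \cite{HWZ} show that the exponent
$\min\{s-1,t\}$ governs the sup-norm entropy of a larger class of operators.
They leave open the optimal rates for the class of \cite{HSZ}
\cite[Remark~2.3]{HWZ}.

A related line of work concerns Kolmogorov widths. Cohen and DeVore \cite{CD}
showed that bounded holomorphic maps preserve algebraic width decay up to a loss
of one in the exponent. Li and Zhang \cite{LZ} recently reduced the loss to an
arbitrarily small one, and theirs is the argument closest to ours. They split
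the input into dyadic blocks, bound the multilinear Taylor forms by
polarization, prove a summability estimate over all tuples of blocks, and apply
a block version of best $n$-term truncation. In the present setting their
theorem gives the rate $s-\frac12$ for the widths of the set of outputs. It does
not bound the size of a surrogate.

\subsection{Contributions}

We prove the main theorem of \cite{HSZ} with the worst-case rate
$\min\{s-\frac12,t\}$, and we show that this exponent is optimal. The idea is to
study a function $f$ of infinitely many variables through the function of one
variable
\begin{equation}\label{eq:idea}
  g(z)=f(z^{k_1}u_1,z^{k_2}u_2,\dots),\qquad k_j\approx\log_2 j .
\end{equation}
After a localization, $g$ is bounded on the disc $|z|\le 2^\alpha$ for any
prescribed $\alpha<s-\frac12$. Its Taylor polynomial of degree $n$ therefore
approximates $g(1)=f(u)$ with error $O(2^{-\alpha n})$. As a polynomial in $u$,
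this approximation has about $2^n$ terms. This already gives the rate $\alpha$.

The proof uses no orthogonal polynomials, no $\ell^p$-summability of
coefficients or blocks, no best $n$-term selection, and no holomorphy in
stronger norms. A single explicit index set truncates input and output together.
The rate improves because all monomials of one weighted degree are estimated at
once.

Several ingredients are borrowed. Localization by subdividing finitely many
coordinates is from \cite{CD}. That dyadic groups of variables should be kept
together is the insight of \cite{LZ}. The substitution \eqref{eq:idea} is a
dyadic form of Bohr's passage between power series and Dirichlet series, where a
gap of $\frac12$ between uniform and absolute convergence is classical; see
\cite{DGMS}. Index sets of bounded weighted degree are standard for anisotropic
sparse grids \cite{NTW}, and we count them by Rankin's trick from number theory.
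Approximate multiplication by ReLU networks, and its use to glue local Taylor
polynomials, are due to Yarotsky \cite{Yar}. Whatever the main theorem needs
from these sources is proved below.

\subsection{Layout of this text}

Section~\ref{sec:setting} recalls the setting and Section~\ref{sec:main} states
the results. Section~\ref{sec:proof} contains the whole proof of the main
theorem. Two supplements follow: Section~\ref{sec:int} treats interpolation, and
Section~\ref{sec:ex} gives the examples that show optimality. Results of
\cite{HSZ} are cited by their numbers in the arXiv version.

\subsection{Notation}

Let $U:=[-1,1]^\N$, and let $\cF$ be the set of finitely supported sequences of
nonnegative integers. For $\nu\in\cF$ we put $u^\nu:=\prod_ju_j^{\nu_j}$ and
$k\cdot\nu:=\sum_jk_j\nu_j$. The entrywise product of two sequences is written
$hu$, and $e_i$ is the $i$-th unit sequence. A subscript $\C$ denotes
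complexification. Constants hidden in $\lesssim$ never depend on the budgets $N$
and $T$ or on the point of evaluation.

\section{Setting}\label{sec:setting}

\subsection{Framework}

Let $\cX$ and $\cY$ be real separable Hilbert spaces. We approximate a map $\cG$
from a subset of $\cX$ to $\cY$ by $\cD\circ\tilde G\circ\cE$, where $\cE$ and
$\cD$ are linear and $\tilde G$ is a polynomial or a ReLU NN. A ReLU NN is a map
\[
  A_L\circ\ReLU\circ A_{L-1}\circ\dots\circ\ReLU\circ A_0,
\]
where the $A_l$ are affine maps between Euclidean spaces and
$\ReLU(x)=\max\{0,x\}$ acts entrywise. Its \emph{size} is the number of nonzero
weights and biases. As in \cite{HSZ}, $\tilde G$ acts on a sequence by reading
finitely many entries, and its output is padded with zeros.

\subsection{Encoder and decoder}

Fix frames $(\psi_j)_{j\in\N}$ of $\cX$ and $(\eta_i)_{i\in\N}$ of $\cY$, with
canonical duals $(\tilde\psi_j)$ and $(\tilde\eta_i)$. We use only that their
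analysis and synthesis operators are bounded, and that
\begin{equation}\label{eq:frame}
  a=\sum_j\langle a,\tilde\psi_j\rangle\psi_j\quad(a\in\cX),\qquad
  v=\sum_i\langle v,\tilde\eta_i\rangle\eta_i\quad(v\in\cY).
\end{equation}
The encoder $\cE:\cX\to\ell^2$ and the decoder $\cD:\ell^2\to\cY$ are
\[
  \cE(a):=(\langle a,\tilde\psi_j\rangle)_{j\in\N},\qquad
  \cD(x):=\sum_ix_i\eta_i .
\]

\subsection{Smoothness scales}

Fix a positive nonincreasing sequence $(w_j)$ with $\sum_jw_j^p<\infty$ for
every $p>1$. Since $jw_j^p\le\sum_lw_l^p$, we have
\begin{equation}\label{eq:w}
  w_j=O(j^{-1/p})\qquad\text{for every }p>1 .
\end{equation}
Output regularity $t>0$ is measured by
\[
  \|v\|_{\cY^t_\C}^2:=\sum_iw_i^{-2t}|\langle v,\tilde\eta_i\rangle|^2 .
\]
For input regularity $s>\frac12$ and a radius $r>0$, put
$\sigma(y):=r\sum_jw_j^sy_j\psi_j$ for every complex sequence $y$ such that
$(w_j^sy_j)_j$ is square summable. The sets of admissible inputs are
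\[
  C_r^s(\cX):=\{a\in\cX:|\langle a,\tilde\psi_j\rangle|\le rw_j^s
  \text{ for all }j\},\qquad
  \tilde C_r^s(\cX):=\sigma(U).
\]
By \eqref{eq:frame} the first set is contained in the second. They coincide if
$(\psi_j)$ is a Riesz basis.

\section{Main results}\label{sec:main}

Our hypothesis is that of \cite{HSZ}, with $s>1$ relaxed to $s>\frac12$.

\begin{assumption}\label{ass}
Let $s>\frac12$ and $t,r>0$. The map $\cG:\tilde C_r^s(\cX)\to\cY$ extends to a
holomorphic map $\cG:O\to\cY_\C$ on an open set $O\subseteq\cX_\C$ containing
$\tilde C_r^s(\cX)$, and $\sup_{a\in O}\|\cG(a)\|_{\cY^t_\C}<\infty$.
\end{assumption}

\subsection{Worst-case error for NN operator surrogates}

The following theorem contains \cite[Theorem~3.7]{HSZ}, which has $s-1$ in place
of $s-\frac12$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, for each $\delta>0$ there is a constant $C$ with the
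following property. For every $N\in\N$, some ReLU NN $\tilde G_N$ of size at
most $CN$ satisfies
\[
  \sup_{a\in C_r^s(\cX)}\|\cG(a)-\cD(\tilde G_N(\cE(a)))\|_\cY
  \le CN^{-\min\{s-\frac12,t\}+\delta}.
\]
\end{theorem}

\subsection{Mean-square error for NN operator surrogates}

Integrating this bound gives a mean-square bound for the same networks.

\begin{corollary}
For every Borel probability measure $\mu$ on $C_r^s(\cX)$,
\[
  \|\cG-\cD\circ\tilde G_N\circ\cE\|_{L^2(\mu;\cY)}
  \le CN^{-\min\{s-\frac12,t\}+\delta}.
\]
\end{corollary}

When $(\psi_j)$ is a Riesz basis and $\mu$ is the image under $\sigma$ of the
uniform measure on $U$, this is \cite[Theorem~3.10]{HSZ}.

\subsection{Worst-case error for spectral operator surrogates}

\begin{theorem}\label{thm:int}
Under Assumption~\ref{ass}, for each $\delta>0$ there is a constant $C$ with the
following property. For every $N\in\N$, some polynomial map $p_N$ satisfies
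\[
  \sup_{a\in C_r^s(\cX)}\|\cG(a)-\cD(p_N(\cE(a)))\|_\cY
  \le CN^{-\min\{s-\frac12,t\}+\delta}.
\]
The components of $p_N$ are sparse-grid interpolants. Together they have at most
$N$ monomials, and they are computed from at most $N$ values
$\langle\cG(a),\tilde\eta_i\rangle$ with $(a,i)\in\tilde C_r^s(\cX)\times\N$.
\end{theorem}

This improves the rate in \cite[Theorems~3.11 and~5.3]{HSZ}. The first of these
is worded with sample points in $C_r^s(\cX)$. For a redundant frame, the
construction there, like ours, only places them in $\tilde C_r^s(\cX)$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $0<\alpha<\min\{s-\frac12,t\}$ and $\beta>1$. By \eqref{eq:w},
\begin{equation}\label{eq:alpha}
  \sum_j(j^\alpha w_j^s)^2<\infty
  \qquad\text{and}\qquad
  \sup_i i^\alpha w_i^t<\infty .
\end{equation}
We must approximate the coordinate map $F=(F_i)_{i\in\N}$, where
$F_i(y):=\langle\cG(\sigma(y)),\tilde\eta_i\rangle$. By Assumption~\ref{ass} and
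\eqref{eq:alpha}, there is $B<\infty$ such that
\begin{equation}\label{eq:B}
  \sum_i i^{2\alpha}|F_i(y)|^2\le B^2\qquad\text{whenever }\sigma(y)\in O .
\end{equation}
The series defining $\sigma$ converges uniformly on the compact product space
$U$, so $\sigma(U)$ is a compact subset of the open set $O$. Since the synthesis
operator is bounded, there is $\eps>0$ such that
\begin{equation}\label{eq:eps}
  \sigma(y+\zeta)\in O\qquad\text{whenever }y\in U,\ \zeta\in\C^\N,\
  \sum_j|w_j^s\zeta_j|^2<\eps .
\end{equation}

\subsection{Auxiliary results}

The first lemma bounds the error and the second counts the terms. In this
section both are used with $q=2$.

\begin{lemma}\label{lem:cauchy}
Let $q>1$. Suppose that the functions $g_i(z)=\sum_{n\ge0}g_{i,n}z^n$, $i\in\N$,
are holomorphic near the disc $|z|\le q^\alpha$, and that
$\sum_ii^{2\alpha}|g_i(z)|^2\le M^2$ on this disc. Then for every $T>0$
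\[
  \Big(\sum_i\Big|g_i(1)-\sum_{n:\,iq^n\le T}g_{i,n}\Big|^2\Big)^{1/2}
  \le\frac{M}{1-q^{-\alpha}}\,T^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Let $M_i^2$ be the mean of $|g_i|^2$ on the circle $|z|=q^\alpha$. Then
$\sum_ii^{2\alpha}M_i^2\le M^2$, and Cauchy's formula gives
$|g_{i,n}|\le M_iq^{-\alpha n}$. The $i$-th difference is thus bounded by
\[
  M_i\sum_{n:\,q^n>T/i}q^{-\alpha n}\le\frac{M_i\,(i/T)^\alpha}{1-q^{-\alpha}} .
\]
Square and sum over $i$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $q>1$, and let $k_j$ be positive integers with $q^{k_j}\ge j$ for all large
$j$. Then the sets
\[
  \Lambda_T:=\{(\nu,i)\in\cF\times\N: i\,q^{k\cdot\nu}\le T\},\qquad T>0,
\]
satisfy $|\Lambda_T|\lesssim T^\beta$.
\end{lemma}

\begin{proof}
We have
\[
  |\Lambda_T|\le\sum_{(\nu,i)\in\cF\times\N}
  \Big(\frac{T}{i\,q^{k\cdot\nu}}\Big)^\beta
  =T^\beta\sum_ii^{-\beta}\prod_j\frac1{1-q^{-\beta k_j}} .
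\]
The sum and the product converge because $\sum_jj^{-\beta}<\infty$.
\end{proof}

The third lemma is Yarotsky's multiplication network \cite{Yar}.

\begin{lemma}\label{lem:prod}
For each $m\in\N$ there is a ReLU NN $\Pi_m$ of width $O(m)$ and depth $O(m^2)$
with $|\Pi_m(x)-x_1\cdots x_m|\le2^{-m}$ on $[-1,1]^m$.
\end{lemma}

\begin{proof}
The tent map $\theta(x)=2\ReLU(x)-4\ReLU(x-\frac12)$ sends $[0,1]$ to itself,
and there $x-x^2=\frac14\theta(x)+\frac14(\theta(x)-\theta(x)^2)$. Iterating
this identity shows that $Q(x):=x-\sum_{l=1}^m4^{-l}\theta^{\circ l}(x)$
satisfies $x^2\le Q(x)\le\min\{1,x^2+4^{-m}\}$ on $[0,1]$. Hence
\[
  Q\big(\tfrac12|x+x'|\big)-Q\big(\tfrac12|x-x'|\big)
\]
lies in $[-1,1]$ and is within $4^{-m}$ of $xx'$ for $x,x'\in[-1,1]$. It is a
network of bounded width and depth $O(m)$, since $|x|$ and $x$ equal
$\ReLU(x)\pm\ReLU(-x)$. Use it to multiply $x_1,\dots,x_m$ one after another,
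carrying the unused inputs along. The errors add up to at most
$m4^{-m}\le2^{-m}$.
\end{proof}

\subsection{Approximation on a single box}\label{sec:box}

Let $k_j$ be the number of binary digits of $j$, so that $j<2^{k_j}\le2j$, and
define $\Lambda_T$ with these $k_j$ and $q=2$. For $J\in\N$ put $h_j:=1/J$ if
$j\le J$ and $h_j:=1$ if $j>J$. By \eqref{eq:alpha} and dominated convergence,
we can fix $J$ so large that
\begin{equation}\label{eq:J}
  \sum_j\big((2j)^\alpha w_j^sh_j\big)^2<\eps .
\end{equation}

Let $c\in U$. By \eqref{eq:eps} and \eqref{eq:J}, we have $\sigma(c+hu)\in O$
for all $u$ in the polydisc
\[
  P:=\{u\in\C^\N:|u_j|\le2^{\alpha k_j}\text{ for all }j\}.
\]
So $F_i(c+hu)$, as a function of finitely many $u_j$ with the others set to
zero, is holomorphic near the corresponding closed polydisc. For finitely
supported $u\in P$ it therefore has an absolutely convergent Taylor expansion
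\[
  F_i(c+hu)=\sum_{\nu\in\cF}b_{c,\nu,i}\,u^\nu .
\]
The coefficients are real because $F_i$ is real on $U$. By \eqref{eq:B} and
Cauchy's inequality on the unit polydisc, $|b_{c,\nu,i}|\le B$.

\begin{proposition}\label{prop:box}
For all $c,u\in U$ and $T>0$,
\[
  \Big\|F(c+hu)-\sum_{(\nu,i)\in\Lambda_T}b_{c,\nu,i}\,u^\nu e_i\Big\|_{\ell^2}
  \le\frac{B}{1-2^{-\alpha}}\,T^{-\alpha}.
\]
\end{proposition}

\begin{proof}
The left side is continuous in $u$ for the product topology of $U$, so we may
assume that $u$ is finitely supported. For $|z|\le2^\alpha$ the point
$u(z):=(z^{k_j}u_j)_j$ lies in $P$. By \eqref{eq:B}, the functions
\[
  g_i(z):=F_i(c+hu(z))=\sum_{n\ge0}z^n\sum_{k\cdot\nu=n}b_{c,\nu,i}\,u^\nu
\]
satisfy the hypotheses of Lemma~\ref{lem:cauchy} with $q=2$ and $M=B$. Its
conclusion is the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} in the general case}\label{sec:gen}

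\emph{Step 1: gluing the boxes.}
Let $\Gamma$ be the set of $c\in U$ with $Jc_j\in\mathbb Z$ for $j\le J$ and
$c_j=0$ for $j>J$. It is finite and does not depend on $T$. With
$\hatf(x):=\max\{0,1-|x|\}$ and $\clip(x):=\max\{-1,\min\{1,x\}\}$, put
\[
  \phi_c(y):=\prod_{j\le J}\hatf\Big(\frac{y_j-c_j}{h_j}\Big),\qquad
  u_c(y):=\Big(\clip\Big(\frac{y_j-c_j}{h_j}\Big)\Big)_{j\in\N}\in U .
\]
The functions $\phi_c$, $c\in\Gamma$, are nonnegative and sum to one on $U$. If
$y\in U$ and $\phi_c(y)\ne0$, then $y=c+hu_c(y)$. Hence, by
Proposition~\ref{prop:box},
\begin{equation}\label{eq:H}
  H(y):=\sum_{c\in\Gamma}\ \sum_{(\nu,i)\in\Lambda_T}
  b_{c,\nu,i}\,\phi_c(y)\,u_c(y)^\nu\,e_i
\end{equation}
satisfies $\|F(y)-H(y)\|_{\ell^2}\lesssim T^{-\alpha}$ on $U$. By
Lemma~\ref{lem:count}, the sum has $O(T^\beta)$ terms.

\medskip\noindent
\emph{Step 2: emulating the products.}
Let $T\ge1$ and $m:=J+\lceil(\alpha+\beta)\log_2T\rceil$. On $\Lambda_T$ we have
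$\sum_j\nu_j\le k\cdot\nu\le\log_2T$. So, after padding with ones, each
$\phi_c\,u_c^\nu$ in \eqref{eq:H} is a product of $m$ factors with values in
$[-1,1]$. Each factor reads at most one coordinate of $y$ and is computed
exactly by one hidden layer of at most three ReLUs. Feeding the factors into
$\Pi_m$ gives a network that reads at most $m$ coordinates and has width $O(m)$
and depth $O(m^2)$. Its size is therefore $O(m^4)$.

These networks all have the same depth. Run them side by side and form the sum
\eqref{eq:H} in the last affine layer. The resulting network $\tilde H$ has
\[
  \operatorname{size}(\tilde H)\lesssim T^\beta m^4\lesssim T^{\beta^2},\qquad
  \sup_{y\in U}\|F(y)-\tilde H(y)\|_{\ell^2}
  \lesssim T^{-\alpha}+BT^\beta2^{-m}\lesssim T^{-\alpha}.
\]

\medskip\noindent
\emph{Step 3: encoding and decoding.}
Take $T:=N^{1/\beta^2}$ and $\tilde G_N(x):=\tilde H\big((x_j/(rw_j^s))_j\big)$.
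This only rescales weights in the first layer, so $\tilde G_N$ has size $O(N)$.
For $a\in C_r^s(\cX)$ put $y_j:=\langle a,\tilde\psi_j\rangle/(rw_j^s)$. Then
$y\in U$, and \eqref{eq:frame} gives $\sigma(y)=a$ and $\cG(a)=\cD(F(y))$. Thus
\[
  \|\cG(a)-\cD(\tilde G_N(\cE(a)))\|_\cY
  \le\|\cD\|\,\|F(y)-\tilde H(y)\|_{\ell^2}\lesssim N^{-\alpha/\beta^2}.
\]
Choosing $\alpha$ and $\beta$ at the outset so that
$\alpha/\beta^2\ge\min\{s-\frac12,t\}-\delta$ completes the proof. \qed

\begin{remark}
In the larger class of \cite[Definition~2.2]{HWZ}, where $s>1$, the
$\cY_\C^t$-bound is assumed only on a neighbourhood of $\sigma(U)$ in the
$\ell^1$-norm of the coefficients. Our proof applies there too. One drops the
squares in \eqref{eq:eps} and \eqref{eq:J}, which requires $\alpha<s-1$, and
obtains the rate $\min\{s-1,t\}$. The additional $\frac12$ in
Theorem~\ref{thm:main} uses the bound on a neighbourhood in $\cX_\C$, so it does
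not conflict with the lower bounds of \cite{HWZ}.
\end{remark}

\section{Sparse-grid interpolation}\label{sec:int}

To prove Theorem~\ref{thm:int} we replace Taylor's expansion by Newton's. We
keep $\alpha,\beta,F,B$ and $\eps$ from Section~\ref{sec:proof}.

Let $\chi_0,\chi_1,\ldots\in[-1,1]$ be distinct, and let $I_n$ denote polynomial
interpolation at $\chi_0,\dots,\chi_n$. As in \cite{HSZ}, we assume that the
norm of $I_n$ on $C([-1,1])$ is at most $(1+n)^\tau$ for some $\tau>0$. Such
sequences of nodes exist \cite{Chk}. Put $\Delta_0:=I_0$ and
$\Delta_n:=I_n-I_{n-1}$ for $n\ge1$, and define
\[
  \Delta_\nu:=\bigotimes_j\Delta_{\nu_j},\qquad
  I_\Lambda:=\sum_{\nu\in\Lambda}\Delta_\nu .
\]
In $\Delta_\nu$, each variable with $\nu_j=0$ is simply set to $\chi_0$. Suppose
that $\Lambda\subset\cF$ is finite and downward closed for the entrywise order.
Then $I_\Lambda f$ is the unique element of
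$\operatorname{span}\{y^\nu:\nu\in\Lambda\}$ that agrees with $f$ at the
$|\Lambda|$ points $(\chi_{\nu_j})_j$, $\nu\in\Lambda$ \cite{CCS}.

We also use Bernstein's theorem \cite[Theorem~8.2]{Tre}: if $f$ is holomorphic
and bounded by $M$ inside the ellipse with foci $\pm1$ and semiaxis sum
$\varrho>1$, then on $[-1,1]$ it is within $2M\varrho^{-n}/(\varrho-1)$ of a
polynomial of degree at most $n$. Consequently, for each compact neighbourhood
$\Omega\subset\C$ of $[-1,1]$ there are $\varrho>1$ and $C_\Omega$ such that
\begin{equation}\label{eq:bern}
  \sup_{[-1,1]}|f-I_nf|\le C_\Omega(1+n)^\tau\varrho^{-n}\sup_\Omega|f|
\end{equation}
for all $n$ and all $f$ holomorphic near $\Omega$.

The dilation $u\mapsto zu$ is now replaced by the operator
$S_{z,m}:=\sum_{n=0}^mz^n\Delta_n$.

\begin{lemma}\label{lem:newton}
The following bounds hold for all $y\in[-1,1]$, all $m\in\N$ and all $f$
holomorphic near $\Omega$.
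\begin{enumerate}
\item[(i)] If $\Omega$ is a compact neighbourhood of $[-1,1]$, there are
$q\in(1,2]$ and $K$, independent of $y$, $m$ and $f$, such that
$|S_{z,m}f(y)|\le K\sup_\Omega|f|$ for $|z|\le q^\alpha$.
\item[(ii)] If $R\ge1$ and $\Omega=\{\zeta:|\zeta-\chi_0|\le8R\}$, then
$|S_{z,m}f(y)|\le\sup_\Omega|f|$ for $|z|\le R$.
\end{enumerate}
\end{lemma}

The constant $1$ in (ii) allows us to use the bound in arbitrarily many
variables. We get it by making a kernel nonnegative, a device familiar from
proofs of Bohr's inequality for power series.

\begin{proof}
For (i), choose $q$ with $q^\alpha<\varrho$, bound $\Delta_nf$ for $n\ge1$ by
\eqref{eq:bern}, and sum over $n$.

For (ii), write $\operatorname{av}$ for the mean over the circle
$\partial\Omega$. We have
$\Delta_nf(y)=f[\chi_0,\dots,\chi_n]\prod_{l<n}(y-\chi_l)$, so the contour
integral formula for divided differences gives
\[
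  S_{z,m}f(y)=\operatorname{av}\big(f\,(1+\kappa)\big),\qquad
  \kappa(\zeta):=\sum_{n=1}^m\prod_{l=1}^n\frac{z(y-\chi_{l-1})}{\zeta-\chi_l}.
\]
On the circle each fraction has modulus at most $2R/(8R-2)\le\frac13$, whence
$|\kappa|\le\frac12$. There $\kappa$ is a series in strictly negative powers of
$\zeta-\chi_0$, and $\bar\kappa$ is a series in strictly positive powers. So
$\kappa$, $\bar\kappa$ and $f\bar\kappa$ have mean zero. It follows that
$S_{z,m}f(y)=\operatorname{av}(f\,(1+\kappa+\bar\kappa))$, where the weight
$1+\kappa+\bar\kappa$ is nonnegative and has mean one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Choose $J$ so that the sum in \eqref{eq:J} is less than $\eps/64$. For $j\le J$
let $\Omega_j$ be the closed $1/J$-neighbourhood of $[-1,1]$ in $\C$. For $j>J$
let $\Omega_j$ be the closed disc with centre $\chi_0$ and radius
$8(2j)^\alpha$. By \eqref{eq:eps}, $\sigma$ maps $\prod_j\Omega_j$ into $O$.

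Take $q$ and $K$ from Lemma~\ref{lem:newton}(i) for $\Omega_1$. Put $k_j:=1$ for
$j\le J$. For $j>J$ put $k_j:=\lceil\log_qj\rceil$, so that
$j\le q^{k_j}\le2j$. Define $\Lambda_T$ with these data. The sets
$\Lambda_{T,i}:=\{\nu:(\nu,i)\in\Lambda_T\}$ are downward closed, and we claim
that
\begin{equation}\label{eq:int}
  \sum_i|F_i(y)-I_{\Lambda_{T,i}}F_i(y)|^2
  \le\Big(\frac{K^JB}{1-q^{-\alpha}}\Big)^2T^{-2\alpha}
  \qquad(y\in U).
\end{equation}

Fix $y$. Take $d\ge J$ and $m$ so large that all $\Lambda_{T,i}$ lie in
$\{0,\dots,m\}^d$, viewed as a subset of $\cF$. Let $F_i^d$ be $F_i$ with all
variables after the $d$-th set to $\chi_0$, and consider the polynomials
\[
  g_i(z):=\sum_{\nu\in\{0,\dots,m\}^d}z^{k\cdot\nu}\Delta_\nu F_i(y)
  =\big(S_{z^{k_1},m}\otimes\dots\otimes S_{z^{k_d},m}\big)F_i^d(y).
\]
Let $|z|\le q^\alpha$, and let $v$ be a finitely supported complex sequence of
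$\ell^2$-norm one. By \eqref{eq:B}, the function $\sum_iv_ii^\alpha F_i^d$ is
bounded by $B$ on $\prod_{j\le d}\Omega_j$. Apply Lemma~\ref{lem:newton} to it
one variable at a time, using (i) for $j\le J$ and (ii) with $R=(2j)^\alpha$ for
$j>J$. This gives $|\sum_iv_ii^\alpha g_i(z)|\le K^JB$. Since $v$ is arbitrary,
$\sum_ii^{2\alpha}|g_i(z)|^2\le(K^JB)^2$.

Lemma~\ref{lem:cauchy} now yields \eqref{eq:int} with
$g_i(1)=I_m^{\otimes d}F_i^d(y)$ in place of $F_i(y)$. Every $\Omega_j$ contains
$\Omega_1$, so for fixed $d$ we may apply \eqref{eq:bern} one variable at a time
to get $|g_i(1)-F_i^d(y)|=O((1+m)^{\tau d}\varrho^{-m})$. Also
$F_i^d(y)\to F_i(y)$ as $d\to\infty$, by continuity. Letting first $m$ and then
$d$ tend to infinity, we obtain \eqref{eq:int} from Fatou's lemma.

By Lemma~\ref{lem:count}, $|\Lambda_T|\le C_\beta T^\beta$ for some constant
$C_\beta$. Take $T:=(N/C_\beta)^{1/\beta}$, so that
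$\sum_i|\Lambda_{T,i}|\le N$. Rescale the input of $(I_{\Lambda_{T,i}}F_i)_i$
and decode as in Step~3 of Section~\ref{sec:gen}. This gives $p_N$ with error
$O(N^{-\alpha/\beta})$, and $\alpha/\beta$ can be taken arbitrarily close to
$\min\{s-\frac12,t\}$.
\end{proof}

\section{Examples}\label{sec:ex}

Two affine maps show that the exponent $\min\{s-\frac12,t\}$ cannot be increased
in general. Let $\cX=\cY=\ell^2$ with the standard basis, let $w_j=1/j$, and let
$O$ be a large ball. Put $\gamma_j:=j^{-1/2}/\log(j+1)$, which is decreasing and
square summable. A network of size at most $N$ depends on at most $N$ input
coordinates, and all but at most $N$ of its output coordinates vanish
identically.

\begin{example}[Input regularity]
The map $\cG(a):=(\sum_j\gamma_ja_j)e_1$ satisfies Assumption~\ref{ass} for
every $t$. A network of size at most $N$ ignores a set
$E\subset\{1,\dots,2N\}$ of $N$ coordinates. It therefore takes the same value
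at the two points $\pm r\sum_{j\in E}j^{-s}e_j$ of $C_r^s(\cX)$. At one of them
its error is at least
\[
  r\sum_{j\in E}j^{-s}\gamma_j\ge rN(2N)^{-s}\gamma_{2N}
  \gtrsim\frac{N^{-(s-1/2)}}{\log(2N+1)} .
\]
\end{example}

\begin{example}[Output regularity]
The constant map $\cG(a):=(i^{-t}\gamma_i)_i$ satisfies Assumption~\ref{ass} for
every $s>\frac12$. A network of size at most $N$ returns zero in at least $N$ of
the first $2N$ coordinates. Its error is therefore at least
\[
  \sqrt N\,(2N)^{-t}\gamma_{2N}\gtrsim\frac{N^{-t}}{\log(2N+1)} .
\]
\end{example}

\section{Concluding remarks}

For the operator class of \cite{HSZ}, the optimal worst-case expression rate of
ReLU surrogates is $\min\{s-\frac12,t\}$, up to an arbitrarily small loss.
Sparse-grid interpolation attains the same rate. Since no hypothesis has been
added, both results apply wherever the assumption of \cite{HSZ} has been
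verified.

We have not tried to control the constants. They include the number $(2J+1)^J$ of
boxes, which may be very large when $\delta$ is small or $O$ is thin. Our
optimality statement concerns worst-case error against network size. The
statistical minimax rates studied in \cite{HWZ} are not addressed here.

\end{document}
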